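# Resampling with Atoms: A Sharp Deficiency Threshold for Root-n Estimable Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract**—Suppose a decision must be based on $m$ values drawn with replacement from $n$ independent and identically distributed observations. For non-atomic experiments in which dropping $l$ observations causes a deficiency of order $l/n$, Wiklund showed that the deficiency due to resampling vanishes as soon as $m/n\to\infty$. Does this remain true when there are atoms? We construct an experiment on a countable space, with the same rate $l/n$, whose resampling deficiency tends to one if $m=o(n\log n)$. It stays away from zero if $m\le\beta n\log n$ with $\beta<\beta_*=1/(\log4-1)=2.588\ldots$. The example can be estimated at rate $n^{-1/2}$ in Hellinger distance. For every experiment on a standard Borel space with this property, the deficiency vanishes if $m\ge\beta n\log n$ with $\beta>\beta_*$. Under the stronger assumption of finite metric dimension, $m/n\to\infty$ is enough.

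**Keywords:** deficiency, resampling, bootstrap, atoms, comparison of experiments.

**Mathematics Subject Classification:** 62B15, 62G09.

## 1. INTRODUCTION

Drawing from a sample with replacement destroys information in two ways. Some observations are never drawn, and a value drawn many times may or may not have been repeated in the original sample. Our aim is to determine how many draws are needed to overcome the second effect.

Let $\mathcal E^{\otimes n}$ consist of $n$ independent observations from an experiment $\mathcal E$, and let $\mathsf R_m\mathcal E^{\otimes n}$ consist of $m$ draws with replacement from these. Wiklund [14] studied the deficiency, in the sense of Le Cam [9],
$$\delta_{m,n}(\mathcal E)=\delta(\mathsf R_m\mathcal E^{\otimes n},\mathcal E^{\otimes n})$$
for experiments having the parametric rate
$$c_0\,l/n\le\delta(\mathcal E^{\otimes n-l},\mathcal E^{\otimes n})\le C_0\,l/n,\qquad 0\le l\le n.\tag{1}$$
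If the measures are non-atomic and the space is countably separating, Theorems 9 and 11 of that paper give $\delta_{m,n}(\mathcal E)\asymp(1-1/n)^m$. Thus $m/n\to\infty$ suffices, although about $n\log n$ draws are needed to see every observation [6]. Upper bounds in the presence of atoms are posed as an open question in [14, Section 6]. The general bound indicated there is useful only for $m$ of order $n^2$ or larger.

We show that Wiklund's conclusion does not extend to all experiments satisfying (1). The counterexample is a die with very many faces, one of which is slightly loaded. In a sample the loaded face is recognised because it occurs twice. In a resample it must compete with some $n$ faces that occurred once, and it wins only after $\beta_*n\log n$ draws. By then every observation has long since been seen.

The harder part is to show that this example is extremal among all experiments that can be estimated at rate $n^{-1/2}$ in Hellinger distance. The estimator is assumed to work on independent observations, which a resample does not provide. We therefore alternate between reconstructing a small sample with the help of a rough estimate and improving the estimate from the reconstruction.

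The rate (1) comes from the work of Le Cam [10], Helgeland [8] and Mammen [11]. It has recently been studied under the name of sample amplification [1, 2, 7]. These papers start from independent observations, and we know of no published sharp threshold for resampling this class of experiments. Several of our tools are borrowed. Reconstruction from the conditional law under a preliminary estimate goes back to Le Cam [10], and localisation by an independent pilot sample is used as in Nussbaum [12]. Contaminated priors are standard in robust Bayesian analysis [4]. The change of measure in our lower bound is of the kind used in channel coding [13].

Section 2 fixes notation and Section 3 states the results. Section 4 treats the example. Section 5 contains the local reconstructions, which Section 6 turns into global upper bounds. Section 7 offers some remarks, and two appendices hold auxiliary results and the remaining proofs.

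## 2. NOTATION AND CONVENTIONS

Sample spaces are standard Borel. Total variation $\|\cdot\|$ and deficiency take values in $[0,1]$. Our upper bounds use Markov kernels. Our lower bounds compare Bayes risks in finite decision problems with losses in $[0,1]$. The *error* of a kernel is the total variation distance between its output and its target. The letters $c,C$ denote positive constants that may change from line to line.

For finite measures put $H^2(\lambda,\mu)=\int(\sqrt{d\lambda}-\sqrt{d\mu})^2$. For probability measures $\|P-Q\|\le H(P,Q)$, and $H^2$ is subadditive over products and bounded by the Kullback–Leibler divergence. Poisson processes with intensities $\lambda,\mu$ are within $H(\lambda,\mu)$ in total variation.

We identify unordered samples with counting measures and write $\lambda_x=\lambda(\{x\})$. The Poisson law with mean $u$ is $\pi_u$. The same law conditioned to be positive is $\pi_u^+$, with $\pi_0^+=\delta_1$. As in [14], $\mathrm{Urn}(j,v)$ is the law of the number of urns hit by $v$ balls thrown uniformly into $j$ urns.

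A *resample at rate $a$* contains independent $\pi_a$-distributed numbers of copies of the observations. Given its size, it is an ordinary resample. So for $a\ge1$, and up to an error $o(1)$ as $n\to\infty$, it can be produced from $\mathsf R_m$ if $\limsup an/m<1$, and it can produce $\mathsf R_m$ if $\limsup m/(an)<1$. A resample at rate $a+b$ can be split at random into resamples at rates $a$ and $b$ that are independent given the sample.

Finally,
$$\psi(t)=t\log t-t+1,\qquad\beta_*=1/\psi(2)=1/(\log4-1).$$

## 3. MAIN RESULTS AND EXAMPLES

Let $D\ge1$. We call $\mathcal E=(P_\theta;\theta\in\Theta)$ *$D$-estimable* if for every $k\ge1$ there is an estimator $\hat P_k$, based on $k$ independent observations, with
$$\sup_\theta\mathbb E_\theta H^2(\hat P_k,P_\theta)\le D/k.$$
We call it *estimable* if this holds for some $D$. This is the usual route to the upper bound in (1). The following statement is essentially due to Mammen [11].

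**Proposition 1.** *If $\mathcal E$ is $D$-estimable, then $\delta(\mathcal E^{\otimes n-l},\mathcal E^{\otimes n})\le CDl/n$ for an absolute constant $C$.*

For each integer $r\ge2$ take a die with $100r^3$ faces, different dice having disjoint sets of faces. Let $U_r$ be uniform on the faces of the $r$th die. The experiment $\mathcal L$ consists of the measures
$$P_{r,x}=(1-1/r)U_r+r^{-1}\delta_x,\qquad r\ge2,\quad x\text{ a face of the }r\text{th die}.$$

**Theorem 2.** *The experiment $\mathcal L$ is $20$-estimable and satisfies (1) for all $n$. Let $n\to\infty$.*

1. *If $m=o(n\log n)$, then $\delta_{m,n}(\mathcal L)\to1$.*
2. *If $\limsup m/(n\log n)<\beta_*$, then $\liminf\delta_{m,n}(\mathcal L)\ge2e^{-2}$.*
3. *If $m/(n\log n)\to\beta$ and $1/\psi(J+1)<\beta<1/\psi(J)$ for an integer $J\ge2$, then*
$$\delta_{m,n}(\mathcal L)\to\max_{u>0}\pi_u(\{2,\dots,J\}).$$

For instance, at $m=\lceil2n\log n\rceil$ every observation is drawn with probability tending to one, yet the deficiency tends to $2e^{-2}\approx0.27$. Attaching an independent uniform variable to each observation gives an experiment equivalent to $\mathcal L$. By [14], its resampling deficiency at the same $m$ is of order $n^{-2}$.

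No estimable experiment has a larger threshold.

**Theorem 3.** *For every $D$ and every $\beta>\beta_*$,*
$$\lim_{n\to\infty}\ \sup\{\delta_{m,n}(\mathcal E):\ \mathcal E\text{ is }D\text{-estimable},\ m\ge\beta n\log n\}=0.$$

**Corollary 4.** *Let $m=\lceil\beta n\log n\rceil$ with $\beta>0$. The supremum of $\limsup_n\delta_{m,n}(\mathcal E)$ over all estimable experiments is $1$ if $\beta<\beta_*$ and $0$ if $\beta>\beta_*$.*

An experiment has *finite metric dimension* if, for some $d$ and all $t>0$, every set of its measures with Hellinger diameter at most $2t$ is covered by $2^d$ sets of diameter at most $t$. This implies estimability [5]. It also removes the logarithm, whatever the atoms.

**Theorem 5.** *If $\mathcal E$ has finite metric dimension, then $\delta_{m,n}(\mathcal E)\to0$ whenever $n\to\infty$ and $m/n\to\infty$.*

## 4. THE LOADED DIE

We regard each throw from $P_{r,x}$ as *loaded* with probability $1/r$, in which case it shows $x$, and otherwise as *fair*. Let $N$ be the number of loaded throws among the $n$.

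*Proof of Theorem 2. Estimability and (1).* Any throw reveals $r$. Divide $k$ throws into $q=\lfloor k/(4r)\rfloor$ blocks of length $4r$. A block votes for a face if that is its only repeated face.

A block has fewer than two loaded throws with probability at most $e^{-4}+4e^{-3.5}<0.14$. It has two equal fair throws with probability at most $0.04$. It therefore votes for $x$ with probability at least $0.8$. By Hoeffding's inequality the majority vote $\hat x$ is wrong with probability at most $e^{-0.18q}$. Since $H^2(P_{r,x},P_{r,x'})\le2/r$,
$$k\,\mathbb EH^2(P_{r,\hat x},P_{r,x})\le8(q+1)e^{-0.18q}\le20.$$
Proposition 1 now gives the upper bound in (1).

For the lower bound take $r=2n$ and $x\ne x'$. By coupling, the $k$th powers of $P_{r,x}$ and $P_{r,x'}$ are within $1-(1-1/r)^k$. The event that $x$ occurs shows that their $n$th powers are at least $1-(1-1/r)^n-n/(100r^3)$ apart. Comparing the Bayes risks for testing $x$ against $x'$ gives, for $l\ge1$,
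$$2\delta(\mathcal L^{\otimes n-l},\mathcal L^{\otimes n})\ge(1-1/r)^{n-l}-(1-1/r)^n-\frac1{800n^2}\ge\frac{l}{5n}.$$

*Lower bounds on $\delta_{m,n}$.* Suppose $\limsup m/(n\log n)<1/\psi(J)$. We may give the statistician a resample $Y$ at rate $a=\beta'\log n$, for a suitable $\beta'$ with $\beta'\psi(J)<1$. Fix $u>0$, put $r=\lceil n/u\rceil$, and let $x$ be uniform on the faces. The task is to name $x$.

The law of $N$ tends to $\pi_u$. At a cost $O(n^2/r^3)=o(1)$ in total variation, we may assume that $x$ and the fair throws are drawn without replacement. Naming the repeated face of the sample then succeeds whenever $N\ge2$.

To the statistician who sees $Y$, reveal also $N=j$ and the set $S$ of faces in the sample. If $j=0$, then $x$ is uniform outside $S$ and the probability of success is $o(1)$.

If $1\le j\le J$, then $x$ is uniform on $S$. Given $x$, the counts $Y_v$, $v\in S$, are independent, with law $\pi_{aj}$ at $x$ and $\pi_a$ elsewhere. Let $\mathbb E_0$ refer to the law under which all of them are $\pi_a$, and put $L_v=j^{Y_v}e^{-a(j-1)}$. For any guess $\hat x$ and any $t>0$,
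$$\mathbb P(\hat x=x)\le\mathbb P(L_x>t)+\frac1{|S|}\sum_{v\in S}\mathbb E_0\big[L_v\mathbf 1\{\hat x=v,\ L_v\le t\}\big]\le\mathbb P(L_x>t)+\frac t{|S|}.\tag{2}$$
Here $|S|=n-j+1$ and $\log L_x=a(\psi(j)+o_P(1))$. With $t=n^\alpha$, where $\beta'\psi(J)<\alpha<1$, the right-hand side tends to zero.

The resample thus succeeds with probability at most $\mathbb P(N>J)+o(1)$, and
$$\liminf\delta_{m,n}(\mathcal L)\ge\pi_u(\{2,\dots,J\}).$$
Taking $J=u=2$ proves part 2. Letting $J\to\infty$ and then $u\to\infty$ proves part 1. We also have the lower bound in part 3.

*The upper bound in part 3.* We can produce a resample at rate $a=\beta'\log n$ with $\beta'\psi(t)>1$ for some $t\in(J,J+1)$. By Chernoff's bound, every throw is copied fewer than $ta$ times, except with probability $ne^{-a\psi(t)}\to0$. Since $r$ is observed, the kernel may depend on it. Passing to subsequences, it suffices to consider three kinds of sequences $r=r_n$.

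If $r$ is constant, the law of large numbers shows that $x$ is the most frequent face of the resample with probability tending to one. We then simulate $n$ new throws.

The same method works if $r\to\infty$ and $n/r\to\infty$. Indeed, $Y_x\ge(1-o_P(1))an/r$. With $s=\lceil n/(2tr)\rceil\to\infty$, the probability that some face receives $s$ fair throws is at most $100r^3\big(2et/(100r^2)\big)^s\to0$. So, with probability tending to one, all other counts are below $an/(2r)$.

Finally let $n/r\to u<\infty$. With probability tending to one, the fair throws differ from each other and from $x$, and every loaded throw is copied at least once. Give each face with $Y_v\ge ta$ the multiplicity nearest to $Y_v/a$, and give the other observed faces multiplicity one. Unless $2\le N\le J$, this recovers all throws that were copied, with probability tending to one. The remaining throws are fair and can be replaced by new fair throws. The error is at most $\pi_u(\{2,\dots,J\})+o(1)$. □

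## 5. RECONSTRUCTION NEAR A KNOWN MEASURE

In this section $N$ is a Poisson process with unknown finite intensity $\lambda$, the measure $\mu$ is finite and known, and $Y$ is a resample of $N$ at rate $a$. Write $\mathrm{KL}(T)$ for the divergence of the law of a statistic $T$ under $\lambda$ from its law under $\mu$.

The variational inequality $\mathrm{KL}(Y)\ge\mathbb E_\lambda f(Y)-\log\mathbb E_\mu e^{f(Y)}$, applied to $f(Y)=\int\tau\,dY$ with $\tau$ bounded, reads
$$\mathrm{KL}(Y)\ge a\int\tau\,d\lambda-\int\big(\exp(a(e^\tau-1))-1\big)\,d\mu.\tag{3}$$

**Lemma 6.** *Suppose $\lambda\le M\mu$ and $a\ge2$. Let $T$ be a function of $(N,Y)$ that determines $Y$. Drawing from the conditional law of $N$ given $T$, computed under $\mu$, reproduces the law of $N$ under $\lambda$ with error at most $C_MH(\lambda,\mu)/\sqrt a$.*

*Proof.* By the chain rule, the mean divergence between the conditional laws under $\lambda$ and $\mu$ is $\mathrm{KL}(N)-\mathrm{KL}(T)\le\mathrm{KL}(N)-\mathrm{KL}(Y)$. With $\eta=\log(d\lambda/d\mu)$ we have $\mathrm{KL}(N)=\int\eta\,d\lambda-\int(e^\eta-1)\,d\mu$.

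Put $\eta'=\max(\eta,-a/2)$ and $\tau=\log(1+\eta'/a)$, so that $a\tau\ge\eta'-\eta'^2/a$. Then (3) gives
$$\mathrm{KL}(N)-\mathrm{KL}(Y)\le\frac1a\int\eta^2d\lambda+e^{-a/2}\mu(\eta<-a/2).$$
Both $\int\eta^2d\lambda$ and $\mu(\eta<-a/2)$ are at most $C_MH^2(\lambda,\mu)$. □

Closeness in Hellinger distance does not give domination, since $\lambda$ may have an atom where $\mu$ has none. We allow for this by contaminating the prior. For the rest of the section fix $\beta>\beta_*$ and $\varepsilon\in(0,1)$ with $(1+\varepsilon)\beta_*<\beta$, and put
$$a=\beta\log n,\qquad\rho=n^{-1-\varepsilon},\qquad\tilde\pi_u(j)=(1-\rho)\pi_u^+(j)+\rho2^{-j}\quad(j\ge1).$$
The contamination is too small to affect $O(n)$ ordinary points. The next lemma shows that it is large enough to catch the exceptional ones.

**Lemma 7.** *Fix $j\ge1$ and $M$, and let $y$ have law $\pi_{aj}$. The posterior proportional to $\tilde\pi_u(i)\,i^ye^{-ai}$, $i\ge1$, gives $j$ a mass tending to one in probability as $n\to\infty$, uniformly in $0\le u\le M$.*

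*Proof.* Constants may depend on $j$ and $M$. The likelihood ratio of $i$ against $j$ is
$$\exp\big(-a[j\log(j/i)-(j-i)+o_P(1)]\big).$$
For $i=j+1$ it tends to zero. With probability tending to one, the likelihood decreases in $i\ge j+1$. As $\sum_{i>j}\tilde\pi_u(i)\le C\tilde\pi_u(j)$, the values $i>j$ are negligible.

Let $1\le i<j$ and $w=u^{j-1}+\rho$. Then $\tilde\pi_u(j)\ge cw$ and $\tilde\pi_u(i)\le C(u^{i-1}+\rho)\le Cw^{(i-1)/(j-1)}$. The prior odds are therefore at most $C\rho^{-(j-i)/(j-1)}$. Expanding the logarithm gives
$$j\log\frac ji-(j-i)\ge(j-i)\sum_{s\ge2}\frac{j^{1-s}}s=\frac{j-i}{j-1}\Big(\frac12-\sum_{s\ge2}\frac{j^{1-s}}{s(s+1)}\Big)\ge\frac{j-i}{j-1}\,\frac1{\beta_*},$$
because the bracket increases with $j$ and equals $\log4-1$ at $j=2$. The posterior odds are thus at most $C\,n^{\frac{j-i}{j-1}(1+\varepsilon-\beta/\beta_*)+o_P(1)}$, which tends to zero. □

Assume from now on that $\lambda$ and $\mu$ have mass at most $2n$ and that $H(\lambda,\mu)\le R$. Put $z_x=|\sqrt{\lambda_x}-\sqrt{\mu_x}|$. For the analysis only, we partition the space into three parts:

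- $G$, the points with $\mu_x>0$ and $1/2\le\lambda_x/\mu_x\le2$;
- $B$, the other points with $\lambda_x+\mu_x>0$;
- $O$, the rest, on which $N$ has no repeated points.

Then $\sum z_x^2\le R^2$, and
$$\max(\lambda(B),\mu(B))\le12R^2,\qquad(\lambda_x-\mu_x)^2/\mu_x\le6z_x^2\quad(x\in G).\tag{4}$$
The three parts are independent and our kernels act on each point separately, so their errors may be added.

We also use a simple fact about two priors $\pi,\pi'$ with a common likelihood. When the data are generated under $\pi$,
$$\mathbb E\|\text{posterior under }\pi-\text{posterior under }\pi'\|\le2\|\pi-\pi'\|.\tag{5}$$
This follows from the triangle inequality, since both the joint laws and the laws of the data are within $\|\pi-\pi'\|$.

**Proposition 8.** *For fixed $R$ there is a kernel, depending on $\mu$ but not on $\lambda$, that produces $N$ in law from $Y$ with error $o(1)$, uniformly in $\lambda$ and $\mu$.*

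*Proof.* Independently for each $x$ in the support of $Y$, draw a multiplicity from the posterior given $Y_x$ under the prior $\tilde\pi_{\mu_x}$. Except with probability $2ne^{-a}\to0$, the supports of $Y$ and $N$ agree. We may therefore analyse the kernel as if it were given the support $S$ of $N$.

On $O$ the true prior is $\delta_1$. By (5), the expected number of wrong multiplicities is at most $4n\rho\to0$.

On $B$ the number of points of $N$ is bounded in probability, and the masses $\mu_x$ are bounded, both by (4). Lemma 7 shows that all multiplicities are correct with probability tending to one.

On $G$, the kernel with the uncontaminated priors $\pi^+_{\mu_x}$ is that of Lemma 6 with $T=(S,Y)$. Its error is at most $CR/\sqrt a$. Let $\Delta\in[0,1]$ be the total variation distance between the two kernels at $(S,Y)$. By (5), $\mathbb E_\mu\Delta\le4n\rho$. By (4), the likelihood ratio of $N$ restricted to $G$ has second moment at most $e^{6R^2}$ under $\mu$. The Cauchy–Schwarz inequality gives $\mathbb E_\lambda\Delta\le e^{3R^2}(4n\rho)^{1/2}\to0$. □

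When $R$ is large we ask only for a fraction $b$ of the sample. Simulating that fraction from $\mu$ alone would require $bR^2$ to be small. The next proposition lets $bR^2$ grow like a power of $1/b$.

**Proposition 9.** *Let $0<b\le1$ and $bR^2\ge1$. Let $V$ be a resample of $N$ at rate $b$, independent of $Y$ given $N$. For $n$ larger than an absolute constant, a kernel not depending on $\lambda$ produces from $(Y,V)$ a Poisson process with intensity $(1-e^{-b})\lambda$, with error at most*
$$C\big(b^{1/4}(bR^2)^2+n^{-\varepsilon/2}\big).$$

*Proof.* Let $Z$ consist of the points of $N$ that are copied at least once into $V$. It has the required law. Given $N_x=j$, $V_x$ and $Y_x$, the count $Z_x$ has law $\mathrm{Urn}(j,V_x)$.

For each $x$ with $V_x\ge1$, the kernel draws $j'\ge1$ from a posterior and outputs $Z'_x\sim\mathrm{Urn}(j',V_x)$. The posterior is chosen as follows.

- If $\mu_x>b^{-1/4}$, call $x$ *heavy* and use the posterior given $V_x$ alone, under the prior $\pi_{\mu_x}$.
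- Otherwise call $x$ *light* and use the posterior given $(V_x,Y_x)$, under the prior $\tilde\pi_{\mu_x}$.

On $O$ the error is at most $4n\rho$, as before. Four cases remain.

*Heavy points of $G$.* The law of $V_x$ given $Z_x$ is free of $\lambda$. Hence the divergence of the law of $(V_x,Z_x)$ from that of $(V_x,Z'_x)$ is $\mathrm{KL}(Z_x)-\mathrm{KL}(V_x)$. With $\kappa=\lambda_x\log(\lambda_x/\mu_x)-\lambda_x+\mu_x$ we have $\mathrm{KL}(Z_x)\le b\kappa$.

Apply (3) at rate $b$ with $\tau=\log(\lambda_x/\mu_x)$, and use $e^y-1\le y+y^2$ for $|y|\le1$. This gives $\mathrm{KL}(V_x)\ge b\kappa-b^2(\lambda_x-\mu_x)^2/\mu_x$. By (4), the divergence is at most $6b^2z_x^2$.

*Light points of $G$.* There is no error when $V_x\le1$. For nonzero vectors $f,g$ in $\ell^2$,
$$|f|\,\Big|\frac f{|f|}-\frac g{|g|}\Big|\le2|f-g|.$$
Let $p_j$ be the law of $(V_x,Y_x)$ given $N_x=j$, and put $q=1-e^{-\mu_x}$. Apply the inequality with $f_j^2=\pi_{\lambda_x}(j)p_j(v,y)$ and $g_j^2=q\tilde\pi_{\mu_x}(j)p_j(v,y)$, and sum over $(v,y)$ with $v\ge2$. The squared Hellinger distance between the laws of $Z_x$ and $Z'_x$ is then at most
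$$4\sum_{j\ge1}\min(1,b^2j^2)\Big(\sqrt{\pi_{\lambda_x}(j)}-\sqrt{q\tilde\pi_{\mu_x}(j)}\Big)^2\le8b^2\sum_jj^2\Big(\sqrt{\pi_{\lambda_x}(j)}-\sqrt{\pi_{\mu_x}(j)}\Big)^2+16\rho\mu_x.$$
The derivative of $\sqrt{\pi_u(j)}$ with respect to $\sqrt u$ is $(j-u)\sqrt{\pi_u(j)/u}$, and
$$\sum_jj^2(j-u)^2\pi_u(j)/u=1+5u+u^2.$$
Since $u\le2b^{-1/4}$ between $\lambda_x$ and $\mu_x$, the bound is at most $Cb^{3/2}z_x^2+16\rho\mu_x$. Summing over $G$, the two cases so far contribute an error of at most $C(b^{3/4}R+n^{-\varepsilon/2})$.

On $B$ we compare both $Z$ and $Z'$ with $V$. We have $Z=V$ there except with probability $b^2\lambda(B)$, and
$$\mathbb P(Z'_x\ne V_x)\le\mathbb E\Big[\binom{V_x}2\frac1{j'}\Big],\qquad\mathbb E\Big[\binom{V_x}2\Bigm|N_x\Big]=\frac{b^2N_x^2}2.$$

*Heavy points of $B$.* Under $\mu$, the points not copied into $V$ form a Poisson process independent of $V$. Given $V_x\ge1$, the variable $j'-1$ therefore stochastically dominates a Poisson variable with mean $e^{-b}\mu_x$. Thus $\mathbb E[1/j'\mid V_x]\le eb^{1/4}$. These points contribute at most $Cb^{9/4}\sum_B(\lambda_x+\lambda_x^2)\le Cb^{9/4}R^4$.

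*Light points of $B$.* Condition on $N_x=j\ge8$ and on $V_x$. For $i\le j/4$, the posterior odds of $i$ against $j$ are at most
$$n^2\,2^j\,e^j\,\frac{\pi_{ai}(Y_x)}{\pi_{aj}(Y_x)}.$$
The square root of the last ratio has mean $e^{-a(\sqrt j-\sqrt i)^2/2}\le e^{-aj/8}$. A posterior probability is at most the square root of the odds, and $a\ge2\log n$. Hence, for large $n$,
$$\mathbb P(j'\le j/4\mid N_x=j,V_x)\le jne^{j-aj/8}\le1/j.$$
It follows that $\mathbb E[1/j'\mid N_x=j,V_x]\le8/j$, which is trivial for $j<8$. These points contribute at most $4b^2\lambda(B)$.

Each of $b^{3/4}R$, $b^2R^2$ and $b^{9/4}R^4$ is at most $b^{1/4}(bR^2)^2$, which completes the proof. □

## 6. BOUNDS IN THE ESTIMABLE CASE

Let $\mathcal W$ be the experiment consisting of two resamples of the same $n$ observations, at rates $a$ and $1$. Write $P$ for the unknown measure.

Suppose we have an estimate $Q$, independent of $\mathcal W$, with $H(P,Q)\le n^{-1/8}$. Put $\nu=n^{15/16}$. By Lemma 10 in Appendix A, adding points from $Q$ turns the hidden sample, up to an error $Cn^{-1/32}$, into a Poisson process with intensity $\lambda=nP+\nu Q$. We can simulate the resamples of the added points. With $\mu=(n+\nu)Q$, convexity gives
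$$H^2(\lambda,\mu)\le nH^2(P,Q),\qquad H^2(\lambda,(n+\nu)P)\le\nu H^2(P,Q).\tag{6}$$
So Section 5 applies once we have an independent estimate.

To obtain one, let $p(\xi)$ be the infimum, over kernels, of the maximal error in converting $\mathcal W$ into $\mathcal W\otimes\mathcal E^{\otimes\lceil\xi n\rceil}$. This is the cost of appending an *independent* pilot sample.

Suppose an estimate $Q'$, which may depend on the data in any way, satisfies $H^2(P,Q')\le t$ except with probability $\eta$. Conditionally on everything else, $k$ draws from $Q'$ are within $\sqrt k\,H(P,Q')$ of $P^{\otimes k}$. They therefore form an independent pilot sample up to an error
$$\eta+\sqrt{kt}.\tag{7}$$

*Proof of Theorem 3.* After decreasing $\beta$ slightly, we may assume that we observe $\mathcal W$ with $a=\beta\log n$ and $\beta>\beta_*$. Put $\gamma=1/100$. Constants may depend on $D$ and $\beta$.

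*Step 1: a small pilot sample.* Choose $\lceil n^{2/5}\rceil$ of the draws at random. Except with probability $O(n^{-1/5})$, they are copies of different observations. The estimator computed from them has $H^2\le n^{-0.35}$ except with probability $Cn^{-0.05}$. By (7),
$$p(\xi)\le Cn^{-0.02}\qquad\text{for }\xi\le n^{-0.69}.$$

*Step 2: enlarging it.* We claim that
$$p(\xi^{1-\gamma})\le p(\xi)+C\xi^{\gamma/2}+Cn^{-c}\qquad\text{for }n^{-0.7}\le\xi\le1.\tag{8}$$
Start from $\mathcal W\otimes\mathcal E^{\otimes\lceil\xi n\rceil}$ and compute $Q$ from the pilot sample. Except with probability $D\xi^\gamma$,
$$nH^2(P,Q)\le R^2:=\xi^{-1-\gamma},$$
and then $H(P,Q)\le n^{-1/8}$. Condition on such a $Q$. Put $b=\xi^{1-3\gamma}$, so that $bR^2=\xi^{-4\gamma}$, and thin the resample at rate $1$ to rate $b$.

By Lemma 10 and Proposition 9, we can produce a Poisson process with intensity $(1-e^{-b})\lambda$ with error at most $C\xi^\gamma+Cn^{-c}$. By (6), replacing $\lambda$ with $(n+\nu)P$ adds at most
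$$\big(b\nu H^2(P,Q)\big)^{1/2}\le\big(\xi^{-4\gamma}n^{-1/16}\big)^{1/2}\le n^{-c}.$$
The latter process contains $\lceil bn/2\rceil$ independent observations from $P$, except with probability $C/(bn)\le Cn^{-0.3}$.

Applying the estimator to them gives $Q'$ with $H^2(P,Q')\le t:=\xi^{-\gamma}/(bn)$, except with total probability $C\xi^\gamma+Cn^{-c}$. For $k=\lceil\xi^{1-\gamma}n\rceil$ we have $kt\le2\xi^\gamma$. Now (7) proves (8).

*Step 3: iteration.* Fix $\xi_0\in(0,1)$ and put $\xi_i=\xi_0^{(1-\gamma)^{-i}}$. For large $n$, the first index with $\xi_i\le n^{-0.69}$ is $O(\log\log n)$, and there $\xi_i\ge n^{-0.7}$. Step 1 and (8) give
$$\limsup_np(\xi_0)\le C\sum_{i\ge1}\xi_i^{\gamma/2},\tag{9}$$
uniformly over $D$-estimable experiments. The right-hand side tends to zero with $\xi_0$.

*Step 4: the full sample.* Compute $Q$ from a pilot sample of size $\lceil\xi_0n\rceil$. Except with probability $D/(\xi_0R^2)$ we have $nH^2(P,Q)\le R^2$, where $R$ is now fixed. Lemma 10, Proposition 8 and (6) produce a Poisson process with intensity $(n+\nu)P$, with error $o(1)$. With probability tending to one it has at least $n$ points, of which we output $n$ in random order.

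The deficiency is thus at most $p(\xi_0)+D/(\xi_0R^2)+o(1)$. Let $n\to\infty$, then $R\to\infty$, then $\xi_0\to0$. □

*Proof of Theorem 5.* We may assume that we observe $\mathcal W$ with $a=m/(2n)\to\infty$. Lemma 11 in Appendix A and (7) show that $\limsup_np(\xi)\to0$ as $\xi\to0$. Apply Lemma 11 again, now to a resample of the pilot sample. For every $\eta>0$ we obtain, up to an error $\eta$ and for large $n$, an independent estimate that takes finitely many values and lies within $R/\sqrt n$ of $P$. Here $R$ does not depend on $n$.

The measures of $\mathcal E$ within $R/\sqrt n$ of this estimate have an $(\eta/\sqrt n)$-net $P_1,\dots,P_M$, with $M$ bounded in $n$. Let $Q$ be their average. For $P=P_i$ we have $nH^2(P,Q)\le4R^2$ and $\lambda\le M\mu$. Step 4 above, with Lemma 6 for $T=Y$ in place of Proposition 8, therefore has error $O(a^{-1/2})+o(1)$ on the net. Passing from the net to the ball adds at most $2\eta$. As $\eta$ is arbitrary, the theorem follows. □

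## 7. CONCLUDING REMARKS

Wiklund's criterion $m/n\to\infty$ is thus sufficient under finite metric dimension, but not under (1), even together with estimability. The constant $\beta_*$ is the price of telling one occurrence from two. Lemma 7 shows that larger multiplicities are never more expensive. They are harder to tell apart, but a Poisson background supplies fewer competitors for them.

Two questions are left open. Theorem 3 uses estimability, and we do not know whether the same threshold holds under (1) alone. We have also not studied the window $m\sim\beta_*n\log n$, or the best rates of convergence in Theorems 3 and 5.

## APPENDIX A: AUXILIARY RESULTS

**Lemma 10.** *Let $\|P-Q\|\le n^{-1/8}$, $\nu=n^{15/16}$ and $K\sim\pi_{n+\nu}$. The unordered sample formed by $n$ draws from $P$ and $(K-n)_+$ draws from $Q$ is within $Cn^{-1/32}$ of a Poisson process with intensity $nP+\nu Q$.*

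*Proof.* We may assume that $n$ is large. Write $K=K_1+K_2$ with independent Poisson terms of means $n$ and $\nu$. The Poisson process consists of $K_1$ draws from $P$ and $K_2$ draws from $Q$.

With $\tau=\|P-Q\|$, write $P=(1-\tau)S+\tau P'$ and $Q=(1-\tau)S+\tau Q'$ for probability measures $S,P',Q'$. Given the total $K$, it suffices to couple the numbers of draws from $P'$ and from $Q'$. These are binomial, and by unimodality
$$\|\mathrm{Bin}(j,\tau)-\mathrm{Bin}(j+1,\tau)\|=\tau\max_i\mathrm{Bin}(j,\tau)(\{i\})\le C\sqrt{\tau/j}.$$
Except with probability $Cn/\nu^2$, each of $n,K_1,K_2,K-n$ is at least $\nu/2$. The distance is therefore at most
$$Cn/\nu^2+C\sqrt{\tau/\nu}\ \mathbb E|K_1-n|\le Cn^{-1/32}.\qquad\square$$

The next lemma is the Le Cam–Birgé construction [5], with the bounded test function of Baraud and Birgé [3].

**Lemma 11.** *If $\mathcal E$ has finite metric dimension, a resample at rate $1$ from $n$ observations admits an estimator $\hat Q$ with finitely many values such that $\sqrt n\,H(\hat Q,P)$ is bounded in probability, uniformly in $n$ and $P$.*

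*Proof.* For $Q,Q'$ with densities $q,q'$, put $h=H(Q,Q')$ and $\varphi=(\sqrt{q'}-\sqrt q)/(\sqrt{q'}+\sqrt q)$, with $0/0=0$. Using $\int(q'-q)=0$,
$$\int\varphi\,dQ=-\int(\sqrt{q'}-\sqrt q)^2\frac{3\sqrt q+\sqrt{q'}}{4(\sqrt q+\sqrt{q'})}\le-\frac{h^2}4,\qquad\int\varphi^2dQ\le h^2.$$
If $H(P,Q)\le h/20$, the Cauchy–Schwarz inequality gives $\int\varphi\,dP\le-h^2/8$ and $\int\varphi^2dP\le2h^2$. Say that $Q'$ *beats* $Q$ if the sum of $\varphi$ over the resample is nonnegative. For a small absolute $t>0$, this has probability at most
$$\Big(\int\exp(e^{t\varphi}-1)\,dP\Big)^n\le e^{-cnh^2}.$$

Take a maximal $n^{-1/2}$-separated set of measures from $\mathcal E$. Let $\hat Q$ be an element minimising the largest distance to an element that beats it, and let $Q_0$ be an element nearest to $P$. At most $(Ci)^d$ elements lie within $i/\sqrt n$ of $Q_0$.

For $L\ge20$, no element farther than $L/\sqrt n$ beats $Q_0$, except with probability $\sum_{i\ge L}(Ci)^de^{-ci^2}$. Since one of $\hat Q,Q_0$ beats the other, we then have $H(\hat Q,Q_0)\le L/\sqrt n$. □

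## APPENDIX B: ADDITIONAL PROOFS

*Proof of Proposition 1.* Given $k\ge2$ observations, compute $Q$ from the first $\lfloor k/2\rfloor$. Insert one draw from $Q$ at a uniform position among the remaining $j$.

Write $H=H(P,Q)$ and $Q-P=gP+\sigma$, where $\sigma$ is the restriction of $Q-P$ to $\{dQ>4\,dP\}$. Then $\sigma$ is a positive measure of mass at most $4H^2$. Moreover $|\int g\,dP|\le4H^2$ and $\int g^2dP\le9H^2$. Given $Q$, the error is at most
$$\mathbb E\Big|\frac1{j+1}\sum_{i=1}^{j+1}g(X_i)\Big|+4H^2\le\frac{3H}{\sqrt{j+1}}+8H^2,$$
where the $X_i$ are independent with law $P$. Hence $\delta(\mathcal E^{\otimes k},\mathcal E^{\otimes k+1})\le CD/(k+1)$, a bound that is trivial for $k\le1$. Summing proves the claim for $l\le n/2$. For larger $l$ it is trivial. □

*Proof of Corollary 4.* The case $\beta>\beta_*$ is Theorem 3. For $\beta<\beta_*$, take $d$ dice with a common $r$, disjoint faces and loaded faces $x_1,\dots,x_d$. One observation is a throw of a uniformly chosen die.

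If die $i$ is thrown $k_i$ times out of $k$, its squared Hellinger risk is at most $40/(k_i+1)$, by Theorem 2. This has mean at most $40d/k$, so the experiment is $40d$-estimable.

Take $r=\lceil n/(2d)\rceil$ and independent uniform $x_i$. The task is to guess all $x_i$, and it counts as solved if at least $0.45d$ guesses are right. The numbers $N_i$ of loaded throws are asymptotically independent with law $\pi_2$.

With probability tending to one, the sample identifies every $x_i$ with $N_i\ge2$. Given the numbers of throws, the dice are independent, and each is thrown $(1+o_P(1))n/d$ times. So the argument leading to (2) applies to each die. With probability tending to one, the resample identifies no $x_i$ with $N_i\le2$.

Since $\pi_2([3,\infty))<0.45<\pi_2([2,\infty))$, the limiting difference between the two probabilities of success tends to one as $d\to\infty$. □

## REFERENCES

1. B. Axelrod, S. Garg, Y. Han, V. Sharan, and G. Valiant, "On the Statistical Complexity of Sample Amplification", arXiv:2201.04315 (2022).
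2. B. Axelrod, S. Garg, V. Sharan, and G. Valiant, "Sample Amplification: Increasing Dataset Size even when Learning is Impossible", arXiv:1904.12053 (2019).
3. Y. Baraud and L. Birgé, "Rho-Estimators Revisited: General Theory and Applications", Ann. Statist. **46**, 3767–3804 (2018).
4. J. Berger and L. M. Berliner, "Robust Bayes and Empirical Bayes Analysis with ε-Contaminated Priors", Ann. Statist. **14**, 461–486 (1986).
5. L. Birgé, "Approximation dans les espaces métriques et théorie de l'estimation", Z. Wahrsch. und Verw. Gebiete **65**, 181–237 (1983).
6. P. Erdős and A. Rényi, "On a Classical Problem of Probability Theory", Magyar Tud. Akad. Mat. Kutató Int. Közl. **6**, 215–220 (1961).
7. V. Feldman, S. Kale, M. Majid, and K. Talwar, "Data-Dependent Probability Estimation via Sample Amplification", arXiv:2611.28399 (2026).
8. J. Helgeland, "Additional Observations and Statistical Information in the Case of 1-Parameter Exponential Distributions", Z. Wahrsch. und Verw. Gebiete **59**, 77–100 (1982).
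9. L. Le Cam, "Sufficiency and Approximate Sufficiency", Ann. Math. Statist. **35**, 1419–1455 (1964).
10. L. Le Cam, "On the Information Contained in Additional Observations", Ann. Statist. **2**, 630–649 (1974).
11. E. Mammen, "The Statistical Information Contained in Additional Observations", Ann. Statist. **14**, 665–678 (1986).
12. M. Nussbaum, "Asymptotic Equivalence of Density Estimation and Gaussian White Noise", Ann. Statist. **24**, 2399–2430 (1996).
13. S. Verdú and T. S. Han, "A General Formula for Channel Capacity", IEEE Trans. Inform. Theory **40**, 1147–1157 (1994).
14. T. Wiklund, "The Deficiency Introduced by Resampling", Math. Methods Statist. **27**, 145–161 (2018).
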